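\documentclass[11pt]{article}

\usepackage[textwidth=6.35in,top=0.85in,bottom=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{Why Does the Spectral Tail Control LoRA Error?\\
A Short Proof of the Rank--KL Bounds for Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

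\begin{document}
\maketitle

\begin{abstract}
A low-rank adaptation (LoRA) update can reproduce a target attention head only
up to an error that depends on its rank. Conangla Planes bounded the best
expected Kullback--Leibler (KL) error at rank $r$, from above and below, in
terms of a task-weighted spectral tail $T_r$. We give a short, elementary proof
of that theorem. The lower bound comes from writing KL as a sum of nonnegative
terms, one per token, and applying one scalar inequality to each. It needs no
Hessian estimate and treats small and large score errors together. Under the
original hypotheses, the proof gives the stronger lower bound
$aT_r/(2+\sqrt{\Lambda\kappa_hT_r})$, where $a$ is the target probability floor
and $\Lambda$ and $\kappa_h$ are the geometry and moment constants. An explicit
family shows that neither coefficient in the denominator can be reduced.
\end{abstract}

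\section{Introduction}

LoRA~\cite{hu} adapts a pretrained Transformer through weight updates of small
rank. When the update acts on the query projection of an attention head, the
scores depend on it linearly, and the best mean squared score error at a given
rank is the answer to a matrix approximation problem. Error in the attention
probabilities is harder to assess. KL grows quadratically with a small score
error but only linearly with a large one, so a large mean squared error need
not force a large expected KL.

Conangla Planes~\cite{source} gave conditions under which the two errors are
nevertheless linked. Write $\mathcal E_r$ for the best expected attention KL at
rank $r$ and $T_r$ for the best mean squared centered score error, and set
\[
 \psi(t)=\min\{t^2,t\},\qquad
 \psi_{\rm up}(t)=\min\{t^2/4,\sqrt2\,t\}.
\]
The main theorem of that paper~\cite[Theorem~4.1]{source} states that
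\begin{equation}
 \frac{a}{2e^2(1+\Lambda\sqrt{\kappa_h})}\,\psi(\sqrt{T_r})
 \le\mathcal E_r\le\psi_{\rm up}(\sqrt{T_r}),
 \label{eq:original}
\end{equation}
under hypotheses recalled in Section~\ref{sec:main}. Most of its proof is spent
on the lower bound. The purpose of this paper is to prove~\eqref{eq:original}
more simply.

\paragraph{Overview of the results.}
Let $p$ and $q$ be the target and candidate attention distributions. We work
with the log-probability ratios $w_i=\log(q_i/p_i)$ in place of the centered
score error $d$. In these coordinates KL separates over tokens:
\[
 \KL(p\|q)=\sum_ip_i\,(e^{w_i}-1-w_i).
\]
Every summand is nonnegative, so each weight $p_i$ can be replaced by the floor
$a$ at once. A scalar inequality then gives
$\KL(p\|q)\ge a\|d\|_2^2/(2+\|d\|_2)$, which is the lower half of
Theorem~\ref{thm:softmax}. This rational function can be averaged over inputs
directly by Cauchy--Schwarz. The outcome is Theorem~\ref{thm:main}, which
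contains~\eqref{eq:original}. Proposition~\ref{prop:sharp} shows that its
lower-bound constants are optimal.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
 \item We prove~\eqref{eq:original} under its original hypotheses without using
 any result of~\cite{source}. Apart from textbook calculus and probability, the
 only input is the Eckart--Young--Mirsky theorem, which the original proof also
 uses.
 \item The same argument removes the factor $e^2$, replaces $\Lambda$ by
 $\sqrt\Lambda$, and shows that $\Lambda$ and $\kappa_h$ do not affect the
 leading term of the lower bound as $T_r\to0$.
\end{enumerate}

\paragraph{Positioning relative to prior work.}
The model and the bounds~\eqref{eq:original} are due to~\cite{source}, which
contains the only earlier proof known to us. The expression for KL above is
classical~\cite{barron}, and the scalar inequality appears in work on logistic
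bandits~\cite{abeille}. Our observation is that, applied token by token, they
replace all of the curvature analysis behind the lower bound
in~\cite{source}. We keep that paper's Cauchy--Schwarz step and its reduction
to weighted low-rank approximation. Sections~\ref{sec:compare}
and~\ref{sec:related} give the details.

\section{Problem formulation}
\label{sec:setup}

We use the model and notation of~\cite{source}. A random input $u$ determines a
number of tokens $n(u)$, pretrained scores $z_0(u)\in\R^{n(u)}$, keys
$K(u)\in\R^{n(u)\times d_k}$, and a query activation $h(u)\in\R^{d_h}$. Given a
scale $\beta>0$, a deterministic update $M\in\R^{d_k\times d_h}$ yields
\[
 z_M(u)=z_0(u)+\beta K(u)Mh(u),\qquad p_M(u)=\softmax(z_M(u)).
\]
The target is $p_*=p_{\Delta_*}$ for an update $\Delta_*$ of arbitrary rank,
and the quantity to be bounded is
\[
 \mathcal E_r=\inf_{\rank(M)\le r}\E\,\KL\bigl(p_*(u)\,\|\,p_M(u)\bigr).
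\]

Let $\Pi_n=I_n-\frac1n\one\one^\trans$. The centered score error of $M$ is
\[
 d_M(u)=\beta\,\Pi_{n(u)}K(u)(M-\Delta_*)h(u).
\]
Since a common shift of the scores has no effect,
$p_M=\softmax(z_{\Delta_*}+d_M)$. The size of $d_M$ is governed by the matrices
\[
 G(u)=\beta^2K(u)^\trans\Pi_{n(u)}K(u),\qquad
 G=\E\,G(u),\qquad \Sigma=\E[h(u)h(u)^\trans].
\]
As in~\cite{source}, $G$ and $\Sigma$ are finite but may be singular. With
singular values listed in decreasing order, put
\[
 D_*=G^{1/2}\Delta_*\Sigma^{1/2},\qquad T_r=\sum_{j>r}\sigma_j(D_*)^2.
\]

\section{From log-probability ratios to attention KL}
\label{sec:softmax}

We start with a single input and two arbitrary score vectors.

\begin{theorem}[Pointwise softmax bounds]
\label{thm:softmax}
Let $p=\softmax(z)$ and $q=\softmax(z+d)$, where $z,d\in\R^n$ and
$\one^\trans d=0$. If $\min_ip_i\ge a\ge0$, then
\begin{equation}
 \frac{a\|d\|_2^2}{2+\|d\|_2}\le\KL(p\|q)\le\psi_{\rm up}(\|d\|_2).
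 \label{eq:pointwise}
\end{equation}
\end{theorem}

Appendix~\ref{app:softmax} contains the proof. Because
$t^2/(2+t)\ge\psi(t)/3$, the theorem recovers the pointwise
comparison~\cite[Theorem~3.1]{source} with $a/3$ in place of $a/(2e^2)$.
Example~\ref{ex:one} indicates why treating the tokens separately loses so
little.

\begin{example}[Lowering the score of one token]
\label{ex:one}
Let $p$ be uniform on $n\ge2$ tokens, so that $a=1/n$, and let
$q=\softmax(-\tau,0,\ldots,0)$ with $\tau>0$. Then $\|d\|_2=\tau\sqrt{1-a}$,
and $\log(1+x)\le x$ gives
\begin{equation}
 \KL(p\|q)=a\tau+\log(1-a+ae^{-\tau})
 \le a(e^{-\tau}-1+\tau)\le a\min\{\tau^2/2,\tau\}.
 \label{eq:example}
\end{equation}
For large $n$, this nearly meets the lower bound in~\eqref{eq:pointwise} both
as $\tau\to0$ and as $\tau\to\infty$.
\end{example}

\section{Spectral rank--KL bounds}
\label{sec:main}

To average over inputs, we impose the two regularity conditions
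of~\cite{source}. For constants $\Lambda,\kappa_h\ge0$, they read
\begin{equation}
 G(u)\preceq\Lambda G\ \text{ almost surely},\qquad
 \E\|Ch(u)\|_2^4\le\kappa_h\bigl(\E\|Ch(u)\|_2^2\bigr)^2,
 \label{eq:hyp}
\end{equation}
where $C$ ranges over all deterministic matrices with $d_h$ columns.

\begin{theorem}[Spectral rank--KL bounds]
\label{thm:main}
In the setting of Section~\ref{sec:setup}, assume that $G(u)$ is independent of
$h(u)$, that~\eqref{eq:hyp} holds, and that almost surely every entry of
$p_*(u)$ is at least $a>0$. Then, for every rank $r$,
\begin{equation}
 \boxed{\ \frac{aT_r}{2+\sqrt{\Lambda\kappa_hT_r}}
 \le\mathcal E_r\le\psi_{\rm up}(\sqrt{T_r}).\ }
 \label{eq:main}
\end{equation}
The left side is at least $e^2$ times the left side of~\eqref{eq:original}. In
particular, \eqref{eq:original} holds.
\end{theorem}

Appendix~\ref{app:main} proves these bounds for each update separately, with
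its own mean squared score error in place of $T_r$. Rank enters only
afterwards, when that error is minimized.

\begin{remark}[Width of the bracket]
Put $t=\sqrt{T_r}>0$. The ratio of the two sides of~\eqref{eq:main} is
\[
 \frac{\psi_{\rm up}(t)}a\Bigl(\frac2{t^2}+\frac{\sqrt{\Lambda\kappa_h}}t\Bigr)
 \le\frac{1/2+\sqrt{2\Lambda\kappa_h}}a.
\]
At the values $a=10^{-2}$, $\Lambda=5$, $\kappa_h=3$ considered
in~\cite[Remark~4.2]{source}, this is below $600$, compared with about
$2\times10^4$ there.
\end{remark}

\section{What does the shorter proof change?}
\label{sec:compare}

\subsection{The steps}

The original proof bounds the curvature of log-sum-exp from below along the
segment joining the target scores to the candidate scores. The probability
floor is known only at the target end. It must therefore be carried along the
segment, which is done for $\|d\|_2\le1$, and larger errors require a second
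argument. The sum over tokens is weighted by the target probabilities alone, so
neither step arises. It also delivers the bound in the rational form that
Cauchy--Schwarz needs. Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}l
 >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X@{}}
\toprule
Stage & Proof in~\cite{source} & Proof given here\\
\midrule
Small errors & Integral Taylor formula, probability floor along a segment, and
Hessian lower bound (Appendix~A there) & One scalar inequality summed over
tokens, Equation~\eqref{eq:tokens}\\[3pt]
Large errors & Extension from the unit ball by convexity & Not needed\\[3pt]
Moments & Fourth-moment lemma, applying the hypothesis to each realization of
the keys (Lemma~C.2) & The hypothesis for one fixed matrix,
Equation~\eqref{eq:third}\\[3pt]
Averaging & Auxiliary objectives, passage from $\psi$ to a rational function,
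and Cauchy--Schwarz (Corollary~3.2, Lemma~C.1) & Cauchy--Schwarz alone,
Equation~\eqref{eq:average}\\[3pt]
Rank & Eckart--Young--Mirsky & The same\\
\bottomrule
\end{tabularx}
\caption{The two proofs of the lower bound.}
\label{tab:compare}
\end{table}

\subsection{The constants}

The next statement is not needed for Theorem~\ref{thm:main}. It shows that the
lower bound leaves little room for a more elaborate argument.

\begin{proposition}[Optimal lower-bound constants]
\label{prop:sharp}
Let $r\ge0$ and $n\ge r+2$ be integers, and let $\Lambda\ge1$,
$\kappa_h\ge r+1$, and $T>0$. Some instance satisfies the hypotheses of
Theorem~\ref{thm:main} with $a=1/n$ and $T_r=T$, and has
\[
 \mathcal E_r\le\frac1{1-a}\cdot\frac{aT}{\max\{2,\sqrt{\Lambda\kappa_hT}\}}.
\]
\end{proposition}

On these instances, constructed in Appendix~\ref{app:sharp}, the lower bound
in~\eqref{eq:main} is within a factor $2/(1-a)$ of $\mathcal E_r$ for every
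$T$. Moreover, suppose that
$\mathcal E_r\ge aT_r/(c_1+c_2\sqrt{\Lambda\kappa_hT_r})$ always holds for
absolute constants $c_1,c_2>0$. Letting $T\to0$ gives $c_1\ge2(1-a)$, and
letting $T\to\infty$ gives $c_2\ge1-a$. Since $n$ can be arbitrarily large,
$c_1\ge2$ and $c_2\ge1$.

\section{Related work}
\label{sec:related}

\paragraph{LoRA rank and weighted approximation.}
Conangla Planes~\cite{source} introduced the objective $\mathcal E_r$, the tail
$T_r$, and the hypotheses used here. The Cauchy--Schwarz step
in~\eqref{eq:average} is adapted from Lemma~C.1 of that paper. Our last step
reproves its Lemma~C.3, a weighted form of the classical low-rank approximation
theorem~\cite{eckart,mirsky}. The use of rare inputs in
Proposition~\ref{prop:sharp} follows the idea of its Proposition~B.1.

\paragraph{KL and log-probability ratios.}
Barron and Sheu~\cite{barron} compare KL with a mean squared log-density ratio
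by estimating $e^x-1-x$, with constants exponential in the supremum norm of the
log ratio. Nielsen et al.~\cite{nielsen} also pass through log-probability
ratios to bound squared logit distance by KL. They assume a floor on both
distributions, and give a weaker variant when only one has a floor.

\paragraph{Softmax curvature.}
Generalized self-concordance~\cite{bach} compares Hessians along a segment. In
that setting, Abeille, Faury, and Calauz\`enes~\cite[Lemmas~8 and~10]{abeille}
obtain a factor $1/(2+|x|)$ for the logistic loss, using the nontrivial half of
our inequality~\eqref{eq:scalar}. See~\cite{lee} for the multinomial model.
Combining this inequality with the target-Fisher
bound~\cite[Theorem~5.1]{source} would also give a rational lower bound, with
denominator $2+\sqrt2\|d\|_2$. That route still needs the integral Taylor
formula, the Hessian comparison, and an eigenvalue estimate, all of which
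Equation~\eqref{eq:tokens} avoids. For the upper bound we claim no novelty: its
quadratic part is Hoeffding's lemma~\cite{hoeffding}, and we include the usual
variance proof.

\section{Limitations}

Theorem~\ref{thm:main} keeps the realizability, independence, and
probability-floor assumptions of~\cite{source}. Since $a\le1/n(u)$, its lower
bound remains small for long contexts. Proposition~\ref{prop:sharp} is a
worst-case statement and says nothing about tightness on trained models. We do
not revisit the saturation constructions or the other extensions
in~\cite{source}.

\section{Conclusion}

In terms of log-probability ratios, attention KL is a sum of nonnegative
contributions from individual tokens. The spectral lower bound then follows
from a scalar inequality, Cauchy--Schwarz, and low-rank matrix approximation.
This proof is shorter than the curvature argument and gives optimal constants.

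\begin{thebibliography}{10}

\bibitem{abeille}
M.~Abeille, L.~Faury, and C.~Calauz\`enes.
Instance-wise minimax-optimal algorithms for logistic bandits.
In \emph{AISTATS}, 2021. arXiv:2010.12642.

\bibitem{bach}
F.~Bach.
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{barron}
A.~R. Barron and C.-H. Sheu.
Approximation of density functions by sequences of exponential families.
\emph{Annals of Statistics}, 19(3):1347--1369, 1991.

\bibitem{source}
G.~Conangla Planes.
How much rank does LoRA need? Rank--error bounds for Transformer attention.
arXiv:2608.26052, 2026.

\bibitem{eckart}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1(3):211--218, 1936.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

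\bibitem{hu}
E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang, and
W.~Chen.
LoRA: Low-rank adaptation of large language models.
In \emph{ICLR}, 2022.

\bibitem{lee}
J.~Lee, S.-Y. Yun, and K.-S. Jun.
Improved regret bounds of (multinomial) logistic bandits via
regret-to-confidence-set conversion.
arXiv:2310.18554, 2023.

\bibitem{mirsky}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms.
\emph{Quarterly Journal of Mathematics}, 11(1):50--59, 1960.

\bibitem{nielsen}
B.~M.~G. Nielsen, E.~Marconato, L.~Gresele, A.~Dittadi, and S.~Buchholz.
Logit distance bounds representational similarity.
arXiv:2602.15438, 2026.

\end{thebibliography}

\clearpage
\appendix
\section*{Guide to the appendix}
Appendices~\ref{app:softmax} and~\ref{app:main} together form the complete
proof of Theorem~\ref{thm:main}, and hence of~\eqref{eq:original}.
Appendix~\ref{app:sharp} concerns only the optimality of the constants.

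\section{Proof of the pointwise softmax bounds}
\label{app:softmax}

\begin{proof}[Proof of Theorem~\ref{thm:softmax}]
Put $w_i=\log(q_i/p_i)$. Then $\sum_ip_ie^{w_i}=1$ and
$\KL(p\|q)=-\sum_ip_iw_i$. Also $w=d+c\one$ for a scalar $c$, and $d\perp\one$,
so $\|w\|_2\ge\|d\|_2$.

\smallskip\noindent\emph{Lower bound.}
Every real $x$ satisfies
\begin{equation}
 e^x-1-x\ge\frac{x^2}{2+|x|}.
 \label{eq:scalar}
\end{equation}
For $x\ge0$ the left side is at least $x^2/2$. For $x=-t<0$ the claim
rearranges to $(2-t)e^t\le2+t$, which holds because
$(2-t)e^t=2+t-\sum_{k\ge3}(k-2)t^k/k!$. Hence
\begin{equation}
 \KL(p\|q)=\sum_ip_i(e^{w_i}-1-w_i)
 \ge a\sum_i\frac{w_i^2}{2+|w_i|}
 \ge\frac{a\|w\|_2^2}{2+\|w\|_2}
 \ge\frac{a\|d\|_2^2}{2+\|d\|_2},
 \label{eq:tokens}
\end{equation}
where we used $|w_i|\le\|w\|_2$ and the fact that $t^2/(2+t)$ increases on
$[0,\infty)$.

\smallskip\noindent\emph{Upper bound.}
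Let $R=\max_iw_i-\min_iw_i=\max_id_i-\min_id_i\le\sqrt2\|d\|_2$. Some $w_i$ is
nonnegative, so $\KL(p\|q)\le-\min_iw_i\le R\le\sqrt2\|d\|_2$. Next, the
function $f(t)=\log\sum_ip_ie^{tw_i}$ has $f(0)=f(1)=0$ and
$f'(0)=-\KL(p\|q)$. By Taylor's theorem, $\KL(p\|q)=f''(\xi)/2$ for some
$\xi\in(0,1)$. Now $f''(\xi)$ is the variance of the $w_i$ under weights
proportional to $p_ie^{\xi w_i}$, and all the $w_i$ lie within $R/2$ of one
point. Thus $\KL(p\|q)\le R^2/8\le\|d\|_2^2/4$.
\end{proof}

\section{Proof of the spectral rank--KL bounds}
\label{app:main}

We use the Eckart--Young--Mirsky theorem~\cite{eckart,mirsky}: for a real
matrix $D$, the minimum of $\|N-D\|_\F^2$ over $\rank(N)\le r$ is
$\sum_{j>r}\sigma_j(D)^2$, attained by keeping the $r$ leading terms of a
singular value decomposition of $D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an update $M$, let $C=G^{1/2}(M-\Delta_*)$, and put
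\[
 X=\|d_M(u)\|_2=\|G(u)^{1/2}(M-\Delta_*)h\|_2,\qquad Y=\|Ch\|_2.
\]
Independence gives $\E[X^2\mid h]=Y^2$, so
\[
 \mu:=\E X^2=\E Y^2=\|G^{1/2}M\Sigma^{1/2}-D_*\|_\F^2.
\]

\smallskip\noindent\emph{Averaging over inputs.}
The conditions in~\eqref{eq:hyp} give $X\le\sqrt\Lambda\,Y$ and
$\E Y^4\le\kappa_h\mu^2$. Since $Y$ is a function of $h$,
\begin{equation}
 \E X^3\le\sqrt\Lambda\,\E[X^2Y]=\sqrt\Lambda\,\E Y^3
 \le\sqrt{\Lambda\,\E Y^2\,\E Y^4}\le\mu\sqrt{\Lambda\kappa_h\mu}.
 \label{eq:third}
\end{equation}
For $\mu>0$, Theorem~\ref{thm:softmax} and Cauchy--Schwarz now yield
\begin{equation}
 \E\,\KL(p_*\|p_M)\ge a\,\E\frac{X^2}{2+X}
 \ge\frac{a(\E X^2)^2}{\E[X^2(2+X)]}
 \ge\frac{a\mu}{2+\sqrt{\Lambda\kappa_h\mu}},
 \label{eq:average}
\end{equation}
and the resulting bound is trivial for $\mu=0$. In the other direction,
Theorem~\ref{thm:softmax} gives
\begin{equation}
 \E\,\KL(p_*\|p_M)\le\min\{\E X^2/4,\sqrt2\,\E X\}\le\psi_{\rm up}(\sqrt\mu).
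 \label{eq:average-upper}
\end{equation}

\smallskip\noindent\emph{Minimizing over updates.}
Both bounds increase with $\mu$, so~\eqref{eq:main} follows once we show that
the minimum of $\mu$ over $\rank(M)\le r$ is $T_r$. Eckart--Young--Mirsky gives
$\mu\ge T_r$. For equality, take a singular value decomposition
$D_*=\sum_j\sigma_jx_jy_j^\trans$, listing only positive singular values, and
let
\[
 M_r=\sum_{j\le r}\sigma_j^{-1}
 (\Delta_*\Sigma^{1/2}y_j)(x_j^\trans G^{1/2}\Delta_*).
\]
Then $\rank(M_r)\le r$ and
$G^{1/2}M_r\Sigma^{1/2}=\sum_{j\le r}\sigma_j^{-1}(D_*y_j)(x_j^\trans D_*)
=\sum_{j\le r}\sigma_jx_jy_j^\trans$, so $M_r$ has $\mu=T_r$.

\smallskip\noindent\emph{Comparison with~\eqref{eq:original}.}
We may assume $t=\sqrt{T_r}>0$. Then $G\ne0$, and averaging
$G(u)\preceq\Lambda G$ shows that $\Lambda\ge1$. Since
$\psi(t)=t^2/\max\{1,t\}$,
\[
 \frac{at^2}{2+\sqrt{\Lambda\kappa_h}\,t}
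 \ge\frac{a\,\psi(t)}{2+\sqrt{\Lambda\kappa_h}}
 \ge\frac{a\,\psi(t)}{2(1+\Lambda\sqrt{\kappa_h})}.\qedhere
\]
\end{proof}

\section{Why the lower-bound constants are optimal}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $\beta=1$, $d_k=d_h=r+1$, and $a=1/n$. The vector
$v=(a-1,a,\ldots,a)^\trans/\sqrt{1-a}\in\R^n$ has norm one and is orthogonal to
$\one$. As $n\ge r+2$, there is a matrix $U\in\R^{n\times(r+1)}$ with first
column $v$ whose columns are orthonormal and orthogonal to $\one$.

Let $K=\sqrt\Lambda\,U$ with probability $1/\Lambda$, and $K=0$ otherwise.
Independently, let $h=\sqrt{\kappa_h}\,e_j$ with probability $1/\kappa_h$ for
each $j=1,\ldots,r+1$, and $h=0$ otherwise. Then $G=\Sigma=I$,
$G(u)\preceq\Lambda G$, and
\[
 \E\|Ch\|_2^4=\kappa_h\sum_j\|Ce_j\|_2^4\le\kappa_h\|C\|_\F^4
 =\kappa_h\bigl(\E\|Ch\|_2^2\bigr)^2.
\]
Set $\Delta_*=-\sqrt T\,I$ and $z_0=-K\Delta_*h$. The target is uniform, with
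floor $a$, and $T_r=T$.

The update $M=\Delta_*+\sqrt T\,e_1e_1^\trans$ has rank $r$. Its scores vanish
except on an event of probability $1/(\Lambda\kappa_h)$, where they equal
$\sqrt{\Lambda\kappa_hT}\,v$. Up to a common shift, this vector is
$(-\tau,0,\ldots,0)$ with $\tau^2=\Lambda\kappa_hT/(1-a)$.
Equation~\eqref{eq:example} therefore gives
\[
 \mathcal E_r\le\frac a{\Lambda\kappa_h}\min\{\tau^2/2,\tau\}
 =\frac1{1-a}\cdot\frac{aT}{\max\{2,\tau\}},
\]
and $\tau\ge\sqrt{\Lambda\kappa_hT}$ completes the proof.
\end{proof}

\end{document}
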